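# ON GREEDY PIVOTING FOR ASSIGNMENTS AND NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin showed that the primal simplex algorithm, with Dantzig's rule and lexicography, solves the assignment problem in polynomially many pivots. We show that the dual statement is false. Started from the slack basis of an $N\times N$ assignment problem, with ties broken by least index, the dual simplex algorithm can take $2^{\Omega(N)}$ pivots under the largest infeasibility rule and $2^{\Omega(\sqrt N)}$ pivots under the dual steepest edge rule.

More generally, call a rule $k$-greedy if it always pivots on a violation that is at least $1/k$ times the largest one. From a prescribed starting basis, one assignment problem forces $2^{\Omega(N/k)}$ pivots for every $k$-greedy dual rule. Likewise, one network flow problem with $n$ nodes and all costs equal to 1 forces $2^{\Omega(n/k)}$ pivots for every $k$-greedy primal rule. In both settings this determines, to within a logarithmic factor, the least $k$ for which a $k$-greedy rule can be polynomial from every start.

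## 1. Introduction

Our subject is the minimum cost flow problem

$$\begin{array}{ll}\text{Minimize} & cx\\ \text{Subject to} & Ax=b,\quad 0\le x\le u,\end{array}\tag{1}$$

where $A$ is the incidence matrix of a directed graph with $n$ nodes and $m$ arcs. The *assignment problem of order $N$* is the case with $N$ *rows* of supply 1, $N$ *columns* of demand 1, and an uncapacitated arc from each row to each column.

In the primal simplex algorithm, the *violation* of a nonbasic variable is the rate at which moving it off its bound lowers the cost. In the dual simplex algorithm, the violation of a basic variable is its distance from its feasible range. A primal (resp., dual) rule is *$k$-greedy* if the entering (resp., leaving) variable always has a violation at least $1/k$ times the largest one. The rule may otherwise use randomness, memory and unlimited computation.

Dantzig's rule is 1-greedy, and so is its dual counterpart, the *largest infeasibility rule*. The *dual steepest edge rule* of Forrest and Goldfarb (1992), a standard rule in linear programming codes, first divides each violation by the Euclidean norm of the corresponding row of the basis inverse. On the assignment problem it is $\sqrt{2N}$-greedy.

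Orlin (1985) proved that Dantzig's rule with lexicography is polynomial for the assignment problem. For (1) he obtained a bound that is linear in the largest capacity. He remarked that these bounds survive if one only comes within a fixed factor $k$ of the best reduced cost. Indeed, his geometric convergence argument loses just a factor $k$. Two questions arise. Does greed serve the dual algorithm equally well on the assignment problem? And can the freedom given by the factor $k$ be used to make the primal algorithm polynomial for all of (1)?

In Section 2, we construct a linear program with an exponentially long simplex path on which the intended pivot always beats all others by a prescribed factor.

In Section 3, we embed this program in the dual of an assignment problem. From a prescribed basis, every $k$-greedy dual rule takes at least $2^{\lfloor N/(300k)\rfloor}$ pivots. For the largest infeasibility and dual steepest edge rules we obtain bounds of $2^{\Omega(N)}$ and $2^{\Omega(\sqrt N)}$ even from the slack basis, provided that ties are broken by least index.

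In Section 4, we embed the same program in a flow problem with unit costs. From a prescribed basis, every $k$-greedy primal rule takes at least $2^{\lfloor n/(28k)\rfloor}$ pivots. In both settings, polynomial $k$-greedy rules exist once $k$ is a suitable multiple of the number of nodes.

The closest earlier work is Zadeh's (1973) exponential example for network flows and its simplification by Disser and Skutella (2019). Our recursion, in which flow crosses a subnetwork forward and then backward, is theirs. Their examples have exponentially large costs and supplies, so they do not yield small assignment problems. They also depend on comparisons between nearly equal reduced costs. The new step is to cancel each large bend in the objective by many small bends in the opposite direction. Each small bend leaves only a unit violation, which a greedy rule must ignore.

For general linear programs, Goldfarb and Sit (1979) showed that steepest edge is exponential, and Black (2024) and Disser et al. (2025) gave lower bounds for whole families of rules. For the assignment problem, Goldfarb (1985) and Balinski (1986) gave polynomial dual rules that start from special trees and select the leaving arc by its position in the tree. We know of no earlier superpolynomial bound on the assignment problem for either of the two standard dual rules.

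## 2. On a Folded Linear Program

### Preliminaries

Fix integers $K\ge2$ and $L\ge1$. Let $J=4K+2$, $a=K+1$ and $b=3K+2$. For $1\le i\le L$ and $1\le j\le J$, define

$$H_0=0,\qquad H_i=2H_{i-1}+4K+3,\qquad \theta_{ij}=H_{i-1}+j .$$

Thus $H_i=(4K+3)(2^i-1)=\theta_{ia}+\theta_{ib}$.

We call $(i,j)$ a *switch* of *level* $i$. It is a *fold* if $j\in\{a,b\}$, and it is *small* otherwise. Let $\gamma_j=-2K$ for folds and $\gamma_j=1$ for small switches. The partial sums $\gamma_1+\dots+\gamma_j$ rise to $K$, drop to $-K$, rise to $K$, drop to $-K$, and rise to 0. In particular, they lie in $[-K,K]$, and $\sum_j\gamma_j=0$.

The *folded program* has free variables $z_0,\dots,z_L$ and two nonnegative variables for each switch:

$$\begin{array}{ll}\text{Maximize} & \Phi=2Kz_L+\sum_{i,j}\gamma_jp_{ij}\\ \text{Subject to} & p_{ij}-q_{ij}=z_i-\theta_{ij},\\ & z_{i-1}=z_i-p_{ia}-p_{ib},\\ & p,q\ge0 .\end{array}\tag{2}$$

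In the equations of (2), the variables $z_L$ and $p_{ij}$ may be chosen freely and determine the rest. So the solution space has dimension $JL+1$. Summing the second family of equations gives

$$\Phi=2Kz_0+\sum_{(i,j)\text{ small}}p_{ij}.\tag{3}$$

The program is unbounded, but we use only a finite part of one path.

For real $t$, let $X(t)$ be the unique feasible solution with $z_L=t$ and $p_{ij}q_{ij}=0$ for all switches. On this curve $p_{ij}=(z_i-\theta_{ij})^+$, and hence

$$z_{i-1}=f_i(z_i),\qquad\text{where } f_i(z)=\min\{z,\ \theta_{ia},\ H_i-z\}.\tag{4}$$

A switch is *active* if $z_i=\theta_{ij}$, that is, if both of its variables vanish. A point of the curve with an active switch is a *corner*. The *window* of level $i$ is the interval

$$W_i=[\theta_{i1},\theta_{iJ}]=[H_{i-1}+1,\ H_i-H_{i-1}-1].$$

**LEMMA 1.** *The curve $X(t)$ has the following properties.*

(i) *For each $t$, at most one level $i$ has $z_i\in W_i$. Thus each corner has exactly one active switch.*

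(ii) *There are exactly $J(2^L-1)$ corners, all with $0<t<H_L$. The first is $X(1)$, where $(1,1)$ is active.*

(iii) *Away from the corners the curve is locally affine, and $K\le d\Phi/dt\le3K$. This slope is $2K$ just before $X(1)$ and $2K+1$ just after it.*

PROOF. Suppose that $z_i\in W_i$. Then $z_{i-1}>H_{i-1}$ by (4). If $i\ge2$, it follows that $z_{i-1}\notin W_{i-1}$ and $z_{i-2}<0$. All further $z_h$ are negative too, since $f_h(z)\le z$. So no lower level is in its window, which proves (i).

Each number in $(0,H_{i-1}]$ has exactly two preimages under $f_i$, and both lie in $(0,H_i)$. Therefore each switch of level $i$ is active for exactly $2^{L-i}$ values of $t$. Summing over the switches gives the count in (ii). For $t\le1$ all $z_i$ equal $t$, which identifies the first corner.

On the curve,

$$\Phi=2Kt+\sum_iG_i(z_i),\qquad G_i(z)=\sum_j\gamma_j(z-\theta_{ij})^+ .$$

Each slope of $G_i$ is a partial sum of the $\gamma_j$. It is therefore zero outside $W_i$ and at most $K$ in absolute value inside. Since $|dz_i/dt|\le1$, the bounds in (iii) follow from (i). Near $t=1$ only $G_1$ varies, and its slope changes from 0 to 1. □

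At a corner, let $Z$ be the set of the $JL+1$ variables $p_{ij},q_{ij}$ that vanish. A *direction* is a solution of the homogeneous form of the equations of (2). We write its components as $dz_i$, $dp_{ij}$, $dq_{ij}$.

**LEMMA 2.** *At each corner, a direction is determined by its components on $Z$, and these may be prescribed arbitrarily. For $\xi\in Z$, consider the direction that is 1 on $\xi$ and 0 on the rest of $Z$, and call $d\Phi$ the gain of $\xi$.*

(i) *If $\xi$ belongs to an inactive switch $(h,j)$, its gain is $2K\,dz_L+\gamma_j$. For a small switch $dz_L=0$, and the gain is 1. For a fold $|dz_L|\le1$, and the gain lies in $[-4K,0]$.*

(ii) *The two variables of the active switch give the two directions along the curve. The forward one, with $dz_L=1$, has gain in $[K,3K]$. The backward one has gain in $[-3K,-K]$.*

PROOF. Let the active switch have level $i$. For an inactive switch $(h,j)$, let $\xi_{hj}$ be its vanishing variable. Then

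$$dp_{hj}=d\xi_{hj}\ \text{ if } z_h<\theta_{hj},\qquad dp_{hj}=d\xi_{hj}+dz_h\ \text{ if } z_h>\theta_{hj}.\tag{5}$$

For $h\ne i$, Lemma 1(i) shows that the same case of (5) applies to every $j$. As $\sum_j\gamma_j=0$, we obtain for $h\neq i$

$$dz_{h-1}=\pm dz_h-d\xi_{ha}-d\xi_{hb},\qquad \sum_j\gamma_j\,dp_{hj}=\sum_j\gamma_j\,d\xi_{hj}.\tag{6}$$

The components on the active switch determine $dz_i$. Then (5) and (2) determine the rest of level $i$ and $dz_{i-1}$. The first equation of (6) determines the other $dz_h$, both upward and downward, and (5) gives the remaining components. The space of directions has dimension $|Z|$, so the first assertion follows.

In case (i) we have $dz_i=0$. By (5) at level $i$ and (6) at the other levels, $d\Phi=2K\,dz_L+\gamma_j$. Solving (6) upward from $dz_i=0$ gives $dz_L=\pm1$ if $\xi$ belongs to a fold above level $i$, and $dz_L=0$ otherwise.

In case (ii), every product $p_{hj}q_{hj}$ remains zero for a short step, so we move along the curve. The two variables give $dz_i=1$ and $dz_i=-1$. By (6) they give the two values $dz_L=\pm1$. Lemma 1(iii) completes the proof. □

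### A Concluding Remark

Each corner is thus a nondegenerate basic solution with nonbasic set $Z$. The forward variable has gain at least $K$, and every other variable has gain at most 1. Raising the forward variable leads to the next corner, if there is one, and there exactly one new variable vanishes. The number of these steps is $J(2^L-1)-1$, which exceeds $2^L$.

## 3. On the Number of Dual Pivots for the Assignment Problem

### Preliminaries

We give each of the $2N$ equations a slack variable that is fixed at zero. A basis consists of a spanning forest together with one slack in each component, whose node is the *root* of that component. The *slack basis* has no arcs. It is dual feasible when $c\ge0$. A slack that leaves the basis never returns.

For a node set $S$, let $\delta(S)$ be its number of rows minus its number of columns. Associate with a basic arc the set $S$ that it separates from the root, and with a basic slack its whole component. The corresponding row of the basis inverse is $\pm1$ on $S$ and zero elsewhere. The arc has flow $\delta(S)$ if its end in $S$ is a row, and $-\delta(S)$ otherwise. The slack has violation $|\delta(S)|$. The dual steepest edge rule maximizes the violation divided by $\sqrt{|S|}$. When the forest is a spanning tree, the one remaining slack is zero.

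Given potentials $y$, the reduced cost of an arc $(v,w)$ is $c_{vw}-y(v)+y(w)$. When a tree arc with negative flow leaves, the potentials on the side containing its head rise until another arc has reduced cost zero. That arc enters.

### The construction

We first build an uncapacitated network, the *skeleton*. Its nodes are the *hubs* $v_i,w_i$ for $0\le i\le L$, and one node $r_{ij}$ for each small switch. Its arcs are given in Table 1.

| Switch $(i,j)$ | Arc of $p_{ij}$, cost 0 | Arc of $q_{ij}$, cost $\theta_{ij}$ |
|---|---|---|
| small | $(r_{ij},v_i)$ | $(r_{ij},w_i)$ |
| $j=a$ | $(v_{i-1},v_i)$ | $(v_{i-1},w_i)$ |
| $j=b$ | $(w_i,w_{i-1})$ | $(v_i,w_{i-1})$ |

Table 1. The arcs of the skeleton.

Put $z_i=y(v_i)-y(w_i)$, and let $p_{ij},q_{ij}$ be the reduced costs of their arcs. The equations of (2) then hold identically. Conversely, $z_L$ and the $p_{ij}$ determine $y$ up to a constant. Give the nodes the supplies

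$$\beta(v_0)=2K,\quad\beta(w_0)=-2K,\quad\beta(r_{ij})=-1,\quad\beta(v_i)=4K,\quad\beta(w_i)=0\qquad(i\ge1).$$

These sum to zero, and by (3) the dual objective $\sum_v\beta(v)y(v)$ equals $\Phi$. So (2) is the dual of the skeleton problem. At a corner the arcs of $Z$ form a spanning tree. Raising the reduced cost of one tree arc by a unit lowers the dual objective by the flow on that arc. Hence *the flow on each arc of $Z$ is minus its gain*.

We next replace each node by a tree of rows and columns, called its *cluster*, whose arcs have cost 0. A *source* is a column, its centre, joined to two new rows; it has $\delta=1$. A *sink* is a row, its centre, joined to two new columns; it has $\delta=-1$. Sources and sinks are attached by their centres.

(a) Each $r_{ij}$ becomes a sink, and its two skeleton arcs leave from the centre.

(b) Each hub $h$ becomes a row $h^+$ and a column $h^-$, joined by an arc called the *link*. Skeleton arcs leave from $h^+$ and enter at $h^-$. We attach $12K-1$ sources to $h^+$ and $12K-\beta(h)-1$ sinks to $h^-$.

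(c) To $v_L^-$ we attach $2K$ further sinks and a row $\rho$. To $\rho$ we attach $2K-1$ sources, with centres $g_1,\dots,g_{2K-1}$.

Each cluster has $\delta$ equal to the supply of its skeleton node, so rows and columns are equal in number. The total number of nodes is

$$(144K-8)(L+1)+12K-2\le300KL .$$

We can reach any order $N\ge150KL$ by repeatedly attaching to $v_0^-$ a new row joined to a new column. These two arcs carry flows 0 and 1 and affect no other flow.

Finally, we add arcs $(w_L^+,g_j)$ of cost $2K-j$, and give every remaining pair of a row and a column the cost $2NH_L$. We call these last arcs *fillers*. All other arcs have costs in $[0,H_L]$. Hence every filler has positive reduced cost with respect to any spanning tree that contains no filler. We take $w_L^-$ as the root.

Part (c) and the arcs $(w_L^+,g_j)$ are needed only for Theorem 2.

For a corner $X$, let $T(X)$ be the spanning tree consisting of all cluster arcs and the arcs of $Z$.

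**LEMMA 3.** *All arcs outside $T(X)$ have positive reduced cost. The arc of the forward variable has flow at most $-K$, and every other arc of $T(X)$ has flow at least $-1$. If $X$ is not the last corner, then dropping the forward arc leads to $T(X')$, where $X'$ is the next corner, with no tie in the ratio test.*

PROOF. All nodes of a cluster have the potential of the corresponding skeleton node. The skeleton arcs have reduced costs $p_{ij},q_{ij}$, and $(w_L^+,g_j)$ has reduced cost $2K-j+z_L>0$. This proves the first assertion.

Contracting the clusters shows that the skeleton arcs have the same flows as before. By Lemma 2, the forward arc has flow at most $-K$, and the others have flows in $[-1,4K]$.

Arcs inside a source or sink carry 1. Cluster arcs that attach a source or sink carry $-1$. The arc $(\rho,v_L^-)$ carries $2K$. The link of a hub $h$ carries $12K$ minus the flow on the skeleton arcs with tail $h$. There are at most three such arcs, so the link has nonnegative flow.

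When the forward arc leaves, the clusters move rigidly and the potentials follow the curve. At $X'$ exactly one new reduced cost vanishes, and the other nontree reduced costs are still positive. □

**THEOREM 1.** *Let $k\ge1$ and $N\ge300k$. There is an assignment problem of order $N$, with nonnegative integer costs of $O(N)$ bits, and a dual feasible tree from which every $k$-greedy dual rule takes at least $2^{\lfloor N/(300k)\rfloor}$ pivots.*

PROOF. Take $K=\lfloor k\rfloor+1\le2k$ and $L=\lfloor N/(300k)\rfloor$, and start from $T(X(1))$. Since $K>k$, Lemma 3 leaves a $k$-greedy rule exactly one choice at each corner. By Lemma 1(ii), it takes more than $2^L$ pivots. □

### Starting from the slack basis

We now lead the two standard rules from the slack basis to $T(X(1))$. They first assemble a tree in which all violations are small. They then gather these small violations into a large one.

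For $1\le j\le2K-1$, obtain $T_j$ from $T(X(1))$ by deleting $(\rho,v_L^-)$ and the arcs $(\rho,g_l)$ with $l>j$, and adding the arcs $(w_L^+,g_l)$ with $l\ge j$. Put $T_{2K}=T(X(1))$.

**LEMMA 4.** *Let $1\le j\le 2K-1$. All arcs outside $T_j$ have positive reduced cost. The arc $(w_L^+,g_j)$ has flow $-(j+1)$ and separates $3j+1$ nodes from the root. Every other arc has flow at least $-1$, and the links have nonnegative flow. Dropping $(w_L^+,g_j)$ leads to $T_{j+1}$ with no tie.*

PROOF. Normalize $y(w_L^+)=0$, so that $y(v_L^-)=1$. Let $S$ consist of $\rho$ and its first $j$ sources. Then $|S|=3j+1$ and $\delta(S)=j+1$.

The nodes of $S$ have potential $j-2K$, and $y(g_l)=l-2K$ for $l>j$. So the nontree arcs $(w_L^+,g_l)$ and $(\rho,g_l)$ have reduced cost $|l-j|$, and $(\rho,v_L^-)$ has reduced cost $2K+1-j$. The skeleton arcs have the same reduced costs as at $X(1)$. When $S$ rises, the first arc to reach zero is $(\rho,g_{j+1})$ if $j<2K-1$, and $(\rho,v_L^-)$ if $j=2K-1$.

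The row $\rho$ and all its $2K-1$ sources have total supply $2K$. In $T_j$ they hang from $w_L^+$ rather than $v_L^-$. The skeleton flows are therefore minus the gains at $X(1)$ for the objective $\Phi-2Kz_L$. By Lemmas 2 and 1(iii), these flows are $-1$ for inactive small switches, $2K$ for folds, and $-1$ and $0$ for the active switch. The links have nonnegative flow as before. The arc $(\rho,g_j)$ carries $j$, and the other arcs attaching sources or sinks, apart from $(w_L^+,g_j)$, carry $-1$. □

Consider a tree on some of the rows and columns, rooted at a column. Write $\delta(v)$ for the value of $\delta$ on the subtree of $v$. Call the tree *light* if $\delta(v)\ge-1$ for all rows, $\delta(v)\le1$ for all columns, and $\delta(\text{root})\in\{0,-1\}$. In a light tree, no arc has a violation greater than 1, nor does the slack of the root.

**LEMMA 5.** *A light tree with more than one node has a leaf, other than the root, whose removal leaves a light tree.*

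PROOF. Suppose that $\delta(\text{root})=0$. A column with $\delta\ge0$ has a child row with $\delta\ge1$. A row with $\delta\ge1$ is either a leaf or has a child column with $\delta\ge0$. Descending in this way from the root, we reach a leaf row. Its removal lowers $\delta$ by 1 along the path and nowhere else, so the tree remains light.

Suppose that $\delta(\text{root})=-1$. A column with $\delta\le-1$ is either a leaf or has a child row with $\delta\le0$. A row with $\delta\le0$ has a child column with $\delta\le-1$. We reach a leaf column. Its removal raises $\delta$ by 1 along the path, and again the tree remains light. □

**THEOREM 2.** *Start the dual simplex algorithm from the slack basis, and break ties for the leaving variable by least index, with slacks numbered before arcs. For each rule below and all sufficiently large $N$, there is an assignment problem of order $N$, with positive integer costs of $O(N)$ bits and a suitable numbering of its equations, such that:*

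(i) *the largest infeasibility rule takes at least $2^{\lfloor N/300\rfloor}$ pivots;*

(ii) *the dual steepest edge rule takes at least $2^{\lfloor\sqrt N/300\rfloor}$ pivots.*

PROOF. For (i), take $K=2$ and $L=\lfloor N/300\rfloor$. For (ii), take $K=\lceil\sqrt{2N}\rceil\le 2\sqrt N$ and $L=\lfloor\sqrt N/300\rfloor$. In both cases $150KL\le N$.

The row $\rho$ is a leaf of $T_1$. Removing it changes the flow on $(w_L^+,g_1)$ from $-2$ to $-1$, lowers the flow on the link of $w_L$ by 1, and changes no other flow. By Lemma 4, the remaining tree is light. By Lemma 5, we can list the nodes as $o_1,\dots,o_{2N}$, with $o_1$ the root and $o_{2N}=\rho$, so that each proper initial segment spans a light subtree of $T_1$. Number the slacks in the order $o_2,\dots,o_{2N},o_1$.

Let $\bar c$ be the reduced costs for $T_1$. Put $\pi(o_1)=0$ and $\pi(v)=1$ for all other nodes. Replace the costs by

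$$c'_{vw}=\bar c_{vw}+\pi(v)+\pi(w)>0 .$$

This only adds constants to rows and columns, so it changes no reduced cost for any spanning tree.

We claim that after $l-1$ pivots the basis consists of the subtree on $o_1,\dots,o_l$ and isolated nodes. The dual prices of the equations are $\pi$ on this subtree and 0 elsewhere. This is true for $l=1$.

Suppose that it holds for some $l<2N$. No violation exceeds 1. The slack of $o_{l+1}$ has violation 1, row norm 1 and the least index, so it leaves under either rule. An arc joining $o_{l+1}$ to an earlier node has reduced cost $\bar c+1$, and an arc joining it to a later node has reduced cost $\bar c+2$. The minimum is attained only by the arc of $T_1$ to the parent of $o_{l+1}$. That arc enters, and the price of $o_{l+1}$ becomes 1. This proves the claim, and both rules reach $T_1$.

From here on, Lemmas 4 and 3 designate a leaving arc with violation at least 2, and all other violations are at most 1. This proves (i).

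For (ii), note that an arc with negative flow has $|S|\ge2$, since an arc with $|S|=1$ carries flow 1. So every arc other than the designated one has a ratio less than 1. The designated arc has ratio $(j+1)/\sqrt{3j+1}\ge1$ at $T_j$, and ratio at least $K/\sqrt{2N}\ge1$ at each $T(X)$. The rule therefore visits every corner. □

The range of $k$ in Theorem 1 cannot be extended much. Violations are integers of size at most $N$, so every dual rule is $N$-greedy. It remains to exhibit a rule that is polynomial from an arbitrary tree. The following one adapts Kuhn's (1955) Hungarian method, and we include it for completeness.

**THEOREM 3.** *There is an $N$-greedy dual rule that solves every assignment problem of order $N$ from every dual feasible tree in at most $4N^3$ pivots.*

PROOF. We keep a matching $F$ in the current tree $T$, and augment it whenever $T$ contains an augmenting path. If $F$ is perfect, then $T$ is optimal. Otherwise, let $P$ (resp., $Q$) be the set of nodes reached from unmatched rows (resp., columns) by alternating paths in $T$. These sets are disjoint and nonempty. Call the components of $T[P]$ and $T[Q]$ *pieces*.

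Choose a piece $C$ such that all other pieces lie in one component of $T-C$. Let $e$ be the arc from $C$ to that component, and let $S$ be the side of $e$ containing $C$. By symmetry, assume that $C\subseteq P$. Then $e\notin F$, and its end in $C$ is a column. Also $\delta(C)\ge1$, and $S\setminus C$ is perfectly matched. So $e$ has negative flow, and we drop it.

The entering arc $e'$ goes from a row in $S$ to a column outside $S$. No arc of $F$ or of a piece has been lost. If the row of $e'$ is in $P$ or its column is in $Q$, then either an augmenting path appears or the number of arcs inside pieces increases. Otherwise the pieces are unchanged, and the row of $e'$ lies in $S\setminus C$. We may then choose $C$ again, and the new $S$ is strictly smaller.

Thus at most $2N\cdot2N$ pivots separate consecutive augmentations, of which there are at most $N$. □

## 4. On the Number of Primal Pivots for Network Flows

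We now read the variables of (2) as flows rather than as reduced costs.

**THEOREM 4.** *Let $k\ge1$ and $n\ge28k$. There is an instance of (1) with $n$ nodes, $O(n)$ arcs, all costs equal to 1, and integer capacities and supplies of $O(n)$ bits, with the following property. From a certain nondegenerate feasible basis, every $k$-greedy primal rule takes at least $2^{\lfloor n/(28k)\rfloor}$ pivots, whatever its rule for the leaving variable.*

PROOF. Take $K=\lfloor k\rfloor+1$ and $L=\lfloor n/(28k)\rfloor$. Create nodes $\alpha_i,\omega_i$ for $0\le i\le L$. For $i\ge1$, add a chain of $4K$ segments from $\alpha_i$ to a new node $\alpha_i'$, one segment for each small switch of level $i$. A segment consists of a forward arc carrying $p_{ij}$ and a backward arc carrying $q_{ij}$. The other arcs are

$$p_{ia}:(\alpha_i',\omega_{i-1}),\qquad q_{ia}:(\alpha_{i-1},\alpha_i'),\qquad p_{ib}:(\alpha_{i-1},\omega_i),\qquad q_{ib}:(\omega_i,\omega_{i-1}),$$

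together with $z_0:(\alpha_0,\omega_0)$ and $z_L:(\omega_L,\alpha_L)$.

Every direction of (2) is a circulation in this network. Indeed, each segment of level $i$ has net flow $dz_i$. The four fold arcs of level $i$ remove $dz_i$ from $\alpha_i'$ and deliver it to $\omega_i$. They also deliver $dz_{i-1}$ to $\alpha_{i-1}$ and remove it from $\omega_{i-1}$.

The network is connected, with $JL+2$ nodes and $2JL+2$ arcs. Its circulation space thus has dimension $JL+1$, and every circulation is a direction. Choose the supplies so that $X(1)$ is a flow. Flow conservation is then equivalent to the equations of (2).

Following (3), give cost $-2K$ to $z_0$, cost $-1$ to each small $p_{ij}$, and cost 0 to all other arcs. Impose the bounds $0\le p,q\le3H_L$ and $|z_0|,|z_L|\le3H_L$. For $0\le t\le H_L$, (4) gives $|z_i|\le H_L$, and so $p,q\le2H_L$. The added bounds are therefore never reached between the first and last corners.

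By Lemma 2, each corner is a nondegenerate basic flow, with one violation of at least $K>k$ and all others at most 1. A $k$-greedy rule started at $X(1)$ must visit every corner, and the leaving arc is always unique.

It remains to make the costs equal to 1. Replace each arc of cost $-\lambda<0$ by a path of $\lambda$ reversed arcs. Replace each arc of cost 0 by a path of one forward and one reversed arc. Give all the new arcs cost 1.

Suppose that the old flow $\xi$ had range $[\xi^-,\xi^+]$. The first arc of its path carries $\xi-\xi^-$ if it is forward and $\xi^+-\xi$ if it is reversed, and it has capacity $\xi^+-\xi^-$. Each other arc carries the corresponding expression plus 1 and has capacity $\xi^+-\xi^-+2$. These constant shifts are absorbed into the supplies. The other arcs are never at a bound, and the costs of cycles are unchanged. So bases, violations and pivots correspond exactly.

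The number of nodes is now $(8K+6)L+2K+2\le14KL\le n$. We reach exactly $n$ by adding leaves of demand 1 on arcs of capacity 2. □

For the converse we use the scaling premultiplier algorithm of Orlin (1997). Starting from a strongly feasible basis, and using perturbation to remove degeneracy, it solves (1) in $O(nm^2\log n)$ primal pivots. At each pivot it holds a number $\varepsilon>0$ and node potentials such that:

- every residual arc has reduced cost at least $-\varepsilon$;
- the entering arc has reduced cost at most $-\varepsilon/4$;
- every other arc of the pivot cycle has reduced cost at most 0.

These potentials need not be the simplex multipliers.

**THEOREM 5.** *The scaling premultiplier algorithm is $4n$-greedy.*

PROOF. The violation of a nontree arc is minus the cost of its cycle, and this cost may be computed with any potentials. A cycle has at most $n$ arcs, so no violation exceeds $n\varepsilon$. The entering arc has violation at least $\varepsilon/4$. □

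**COROLLARY.** *Consider rules that must work from every strongly feasible basis of (1). A $k$-greedy primal rule with polynomially many pivots exists if $k\ge4n$, and none exists if $k=o(n/\log n)$. Consider rules that must work from every dual feasible tree of an assignment problem. A $k$-greedy dual rule with polynomially many pivots exists if $k\ge N$, and none exists if $k=o(N/\log N)$.* □

### Some Concluding Remarks

In Theorem 4, the number of pivots is at least a constant times the largest capacity. Thus the linear dependence on capacity in Orlin's (1985) bound cannot be lowered to a smaller power, even for unit costs and the best $k$-greedy rule with $k$ fixed. In Theorems 1 and 2 the costs have to be large, since every pivot raises the integral dual objective.

The tie-breaking assumption in Theorem 2 is used only during the first $2N-1$ pivots. All later pivots along the path are forced. We make no claim about other tie-breaking rules from the slack basis.

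Two gaps remain. We have not settled whether polynomial $k$-greedy rules exist for $k$ between $n/\log n$ and $n$. Nor have we shown that $\sqrt N$ is the right exponent for dual steepest edge.
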